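# Continuous regularization of parametric convex programming models

Claude

*Autonomous unpublished manuscript*

**Abstract.** *A system of faithfully convex constraints that depends continuously on a parameter can be enlarged by finitely many redundant linear inequalities so that Lagrange multipliers exist at every feasible parameter, for every convex objective that attains its minimum. The new coefficients are continuous on the set of feasible parameters, and no stability is assumed. For semialgebraic systems of faithfully convex or linear matrix inequalities, with bounded feasible sets in $n\ge2$ variables and a $k$-dimensional parameter set, exactly $n(k+1)+1$ inequalities are needed in the worst case. A general convex model with non-empty bounded optimal sets has the same optimal value function as some Lagrange model of this kind if, and only if, that function is continuous on each of countably many closed sets covering the parameter set. This fails for some infinitely differentiable models.*

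**Key words:** *Lagrange model, unstable convex model, optimal parameter, facial reduction, faithfully convex function, continuous selection*

**AMS subject classifications:** 90C25, 90C31, 90C46

## 1. Introduction

Two different hypotheses lead to saddle-point characterizations of locally optimal parameters in convex models. One is "stability", i.e., lower semi-continuity of the feasible set mapping. The other, introduced by Trujillo-Cortez and Zlobec [19], is that the model be a "Lagrange model", i.e., that multipliers exist at every parameter. Neither implies the other, and [19] ends by asking how to proceed when both fail. Multipliers at every parameter are also needed in generalized Benders decomposition [10], and when the lower level of a bilevel program is replaced by its optimality conditions [8].

Stability is a property of the feasible sets, while the existence of multipliers depends on how these sets are described. This paper asks which models can be *rewritten* as Lagrange models.

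For a single program the remedy is classical. If the constraints are faithfully convex, then one appends the equations of the affine hull of the feasible set [1, 4, 20]. The general form of this idea is facial reduction [6]; see [17] for a recent version. The remedy does not carry over to models, because the affine hull jumps as the parameter varies, even in stable models. Two related constructions serve other purposes. Ramana's exact semidefinite dual [14] depends continuously on the data, but it changes the form of the dual instead of repairing the primal. The constraint augmentation of [2] finds the limit of a one-parameter linear program, and it changes the program at the limiting parameter.

Our main result is that the regularization can nevertheless be done continuously, if one uses inequalities instead of equations. Every faithfully convex model with optimal solutions becomes a Lagrange model after finitely many redundant linear inequalities with continuous coefficients are appended (Theorem 2). The inequalities do not depend on the objective. The result covers all convex constraints that are polynomial or analytic in the decision variable. For these models it answers the question from [19] with one continuous Lagrangian and an unrestricted decision variable (Theorem 6). For bounded semialgebraic systems, including linear matrix inequalities, we find the exact worst-case number of inequalities when there are at least two variables (Theorem 4). On compact parameter sets we also find the best Hölder exponent of their coefficients (Theorem 5).

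We then determine the limits of this approach for models with non-empty bounded optimal sets (Theorems 7 and 8). When such models are compared by their optimal value functions, the classes studied in [19] form a strict chain:

$$\text{stable}\ \subsetneq\ \text{linear}=\text{faithfully convex}=\text{differentiable Lagrange}\ \subsetneq\ \text{Lagrange}\ \subsetneq\ \text{convex}.$$

The main borrowed tools are Michael's selection theorem [13] and a constant-dimension criterion for stability going back to [3, 7].

## 2. Stability and Cuts

Let $S$ be a non-empty subset of $\mathbb R^p$. Topological notions for parameters are always relative to $S$. Consider the system

$$f^i(x,\theta)\le0,\qquad i\in P=\{1,\dots,q\},\tag{C,θ}$$

where $f^i:\mathbb R^n\times S\to\mathbb R$ are continuous, and convex in $x$. Throughout the paper we assume that its solution set $\mathrm F(\theta)$ is non-empty for every $\theta\in S$. For instance, $S$ may be the set of all feasible parameters.

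We denote by $V(\theta)$ the space of vectors $a$ for which $a^{\mathrm T}x$ is constant on $\mathrm F(\theta)$, and by $\Pi(\theta)$ the orthogonal projector onto $V(\theta)$. The unit vectors are $e_1,\dots,e_n$, and $e_0=-(e_1+\dots+e_n)$. Thus $e_0,\dots,e_n$ generate $\mathbb R^n$ as a convex cone. We write $t_+=\max\{t,0\}$ and $\operatorname{dist}(\theta,\emptyset)=\infty$.

The system is *stable on* $Y\subset S$ if the restriction of $\mathrm F$ to $Y$ is lower semi-continuous. This means that $\operatorname{dist}(x,\mathrm F(\theta^\nu))\to0$ whenever $\theta^\nu\to\theta$ in $Y$ and $x\in\mathrm F(\theta)$.

**Definition 1.** *The system (C,θ) is a Lagrange system if, for every $\theta\in S$ and every convex $f:\mathbb R^n\to\mathbb R$ attaining a minimum $f^{\rm o}$ on $\mathrm F(\theta)$, there are $u_i\ge0$ such that*

$$f(x)+\sum_{i\in P}u_if^i(x,\theta)\ge f^{\rm o}\quad\text{for all }x\in\mathbb R^n.\tag{2.1}$$

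**Definition 2.** *A cut on $Y\subset S$ is a continuous mapping $(a,b):Y\to\mathbb R^n\times\mathbb R$ such that $a(\theta)^{\mathrm T}x\le b(\theta)$ for all $\theta\in Y$ and $x\in\mathrm F(\theta)$. The vector $a(\theta)$ is its normal. The cut is tight at $\theta$ if equality holds on all of $\mathrm F(\theta)$.*

A "cut" without qualification is a cut on $S$. Appending cuts to (C,θ) changes none of the feasible sets.

**Definition 3.** *Let $\emptyset=S_{-1}\subset S_0\subset\dots\subset S_{m-1}=S$ be closed sets. The sets $S_j\setminus S_{j-1}$ are said to divide $S$ into $m$ layers.*

The level sets of a bounded, integer-valued, upper or lower semi-continuous function divide $S$ into layers. If each layer is itself divided into layers, then the pieces are again layers of $S$.

**Lemma 1.** *Let $\theta^\nu\to\theta$ in $S$ and $x^\nu\in\mathrm F(\theta^\nu)$. Every cluster point of $(x^\nu)$ is in $\mathrm F(\theta)$. If $|x^\nu|\to\infty$ and $x^\nu/|x^\nu|\to d$, then $x+sd\in\mathrm F(\theta)$ for all $x\in\mathrm F(\theta)$ and $s\ge0$. In particular, $(x^\nu)$ is bounded if $\mathrm F(\theta)$ is bounded.*

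**Proof.** The first claim follows by continuity. For the second, put $t_\nu=s/|x^\nu|$ and pass to the limit in $f^i((1-t_\nu)x+t_\nu x^\nu,\theta^\nu)\le(1-t_\nu)f^i(x,\theta^\nu)$. □

The feasible set mapping need not be lower semi-continuous, but its cone of valid inequalities always is. This allows us to extend cuts.

**Lemma 2.** *Every cut on a closed subset of $S$ extends to a cut on $S$. Every cut on a layer does so after multiplication by a suitable positive continuous function.*

**Proof.** Let $K(\theta)$ be the closed convex cone of all $(a,b)$ with $a^{\mathrm T}x\le b$ on $\mathrm F(\theta)$. Its polar is the closure of $\{t(x,-1):t\ge0,\ x\in\mathrm F(\theta)\}$. Hence

$$\operatorname{dist}((a,b),K(\theta))=\sup_{x\in\mathrm F(\theta)}\frac{(a^{\mathrm T}x-b)_+}{\sqrt{1+|x|^2}}.$$

Suppose that $K$ is not lower semi-continuous at $\theta$. Then there are $(a,b)\in K(\theta)$, $\epsilon>0$, $\theta^\nu\to\theta$ and $x^\nu\in\mathrm F(\theta^\nu)$ with

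$$a^{\mathrm T}x^\nu-b\ge\epsilon\sqrt{1+|x^\nu|^2}.$$

By Lemma 1, $\mathrm F(\theta)$ contains either a point with $a^{\mathrm T}x>b$ or a ray whose direction satisfies $a^{\mathrm T}d\ge\epsilon$. Both contradict $(a,b)\in K(\theta)$.

Michael's theorem [13] says that, for a lower semi-continuous mapping from a metric space to the non-empty closed convex subsets of a Banach space, every continuous selection on a closed subset extends to a continuous selection on the whole space. Applied to $K$, it gives the first claim.

Given a cut $(a,b)$ on $S_j\setminus S_{j-1}$, multiply it by $\min\{1,\operatorname{dist}(\theta,S_{j-1})\}/(1+|a|+|b|)$ and set it equal to zero on $S_{j-1}$. The result is a cut on the closed set $S_j$, so it extends. □

Recall that a function is *faithfully convex* if it has the form $\varphi(Bx+c)+d^{\mathrm T}x+\alpha$ with $\varphi$ strictly convex. Every analytic convex function on $\mathbb R^n$ is faithfully convex [16]. If such a function is constant on a segment with direction $y\neq0$, then $By=0$ and $d^{\mathrm T}y=0$, so it is constant on every line with that direction. We call a constraint faithfully convex if $f^i(\cdot,\theta)$ is so for every $\theta\in S$. The representation need not be continuous in $\theta$.

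A *linear matrix inequality* is a constraint $\lambda_{\max}(M(x,\theta))\le0$, where $M$ is a symmetric matrix, affine in $x$. Both kinds of constraints have the following property.

**Definition 4.** *The system (C,θ) satisfies the relative Slater condition if, for every $\theta\in S$, there are $I\subset P$, convex functions $h^i\le f^i(\cdot,\theta)$ on $\mathbb R^n$, $i\in I$, and $\bar x\in\mathrm F(\theta)$ such that*

$$\mathrm F(\theta)=\{x\in\operatorname{aff}\mathrm F(\theta):h^i(x)\le0,\ i\in I\}\quad\text{and}\quad h^i(\bar x)<0,\ i\in I.$$

**Lemma 3.** *The relative Slater condition holds if each constraint is either faithfully convex or a linear matrix inequality.*

**Proof.** Fix $\theta$, omit it from the notation, and take $\bar x$ in the relative interior of $\mathrm F$. If $f^i(\bar x)<0$, put $h^i=f^i$. If $f^i(\bar x)=0$, then $f^i$ vanishes on $\mathrm F$ by convexity. A faithfully convex $f^i$ then vanishes on $\operatorname{aff}\mathrm F$, and we leave $i$ out of $I$.

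Suppose that $f^i=\lambda_{\max}(M)$ and let $N$ be the null-space of $M(\bar x)$. For $y\in N$, the affine function $y^{\mathrm T}M(x)y$ is non-positive on $\mathrm F$ and zero at $\bar x$, so it is zero on $\mathrm F$. Since $M(x)$ is negative semidefinite there, $M(x)y=0$ on $\mathrm F$, and hence on $\operatorname{aff}\mathrm F$. Let $h^i(x)$ be the largest eigenvalue of the quadratic form $M(x)$ restricted to $N^\perp$. If $N^\perp=\{0\}$, leave $i$ out of $I$. □

The next lemma is the classical regularization at one parameter.

**Lemma 4.** *Let (C,θ) satisfy the relative Slater condition. Append finitely many cuts such that, at every $\theta$, the normals of the tight ones generate $V(\theta)$ as a convex cone. Then the enlarged system is a Lagrange system.*

**Proof.** Fix $\theta$ and an objective $f$. The multiplier theorem under Slater's condition with affine equations [15, Theorem 28.2] gives $u_i\ge0$ and $w\in V(\theta)$ such that

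$$f(x)+\sum_{i\in I}u_ih^i(x)+w^{\mathrm T}(x-\bar x)\ge f^{\rm o}\quad\text{for all }x.$$

Write $w=\sum_lv_la_l(\theta)$ with $v_l\ge0$, using tight cuts only. Then $w^{\mathrm T}(x-\bar x)=\sum_lv_l(a_l(\theta)^{\mathrm T}x-b_l(\theta))$. It remains to use $h^i\le f^i(\cdot,\theta)$. □

**Theorem 1.** *Let (C,θ) satisfy the relative Slater condition. If $S$ can be divided into $m$ layers, on each of which the system is stable, then at most $mn(n+1)$ cuts turn it into a Lagrange system.*

**Proof.** Let $\theta^\nu\to\theta$ within one layer. An affine basis of $\operatorname{aff}\mathrm F(\theta)$, chosen in $\mathrm F(\theta)$, is a limit of points of $\mathrm F(\theta^\nu)$. These points are affinely independent for large $\nu$. Hence $\dim\mathrm F$ is lower semi-continuous on the layer, and its level sets divide the layer into smaller layers.

Within a smaller layer the approximating points form an affine basis of $\operatorname{aff}\mathrm F(\theta^\nu)$. Therefore $\Pi(\theta)$ is continuous there, and so is the point $z(\theta)$ of $\operatorname{aff}\mathrm F(\theta)$ nearest to the origin. Thus

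$$a_l(\theta)=\Pi(\theta)e_l,\qquad b_l(\theta)=a_l(\theta)^{\mathrm T}z(\theta),\qquad l=0,\dots,n,$$

are tight cuts on the smaller layer, and their normals generate $V(\theta)$. By Lemma 2, positive multiples of them extend to $S$.

No cuts are needed where $\dim\mathrm F=n$, so at most $mn$ smaller layers are involved. Lemma 4 completes the proof. □

For faithfully convex constraints the hypotheses of Theorem 1 always hold. The argument for stability below is the constant-dimension argument of [3, Section 3.2] and [7].

**Theorem 2.** *(Continuous Regularization.) Every system (C,θ) with faithfully convex constraints becomes a Lagrange system after at most $2^qn^2(n+1)$ cuts are appended.*

**Proof.** For $\emptyset\ne I\subset P$, let $D_I(\theta)$ be the subspace of all $d$ such that $f^i(x+sd,\theta)=f^i(x,\theta)$ for all $x\in\mathbb R^n$, $s\in\mathbb R$ and $i\in I$. The mapping $D_I$ has a closed graph, so its dimension is upper semi-continuous. The level sets of $\sum_I\dim D_I$ therefore divide $S$ into at most $2^qn$ layers. By Lemma 3 and Theorem 1, it suffices to prove stability on each of them.

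Let $\theta^\nu\to\theta$ within a layer. For large $\nu$ we have $\dim D_I(\theta^\nu)\le\dim D_I(\theta)$ for all $I$. Since the sums agree, these are equalities. Hence $D_I(\theta^\nu)\to D_I(\theta)$ for all $I$.

Take $\bar x$ in the relative interior of $\mathrm F(\theta)$. Such points are dense in $\mathrm F(\theta)$, so we only have to show that $\operatorname{dist}(\bar x,\mathrm F(\theta^\nu))\to0$. Let $I=\{i:f^i(\bar x,\theta)=0\}$. If $I=\emptyset$, then $\bar x\in\mathrm F(\theta^\nu)$ for large $\nu$. Otherwise put

$$G(\theta')=\{x:f^i(x,\theta')\le0,\ i\in I\}.$$

(In the notation of [19], $I=P^=(\theta)$ and $G$ is the mapping $\mathrm F^=_\star$.) For $y\in G(\theta)$, an initial part of the segment from $\bar x$ to $y$ lies in $\mathrm F(\theta)$, where the constraints from $I$ vanish. By faithful convexity,

$$G(\theta)\subset\bar x+D_I(\theta).\tag{2.2}$$

Let $y^\nu$ be the point of the non-empty set $G(\theta^\nu)$ nearest to $\bar x$. Then $y^\nu-\bar x\perp D_I(\theta^\nu)$. Suppose that $|y^\nu-\bar x|\ge\epsilon>0$ along a subsequence. Let $z^\nu$ be the point of the segment $[\bar x,y^\nu]$ at distance $\epsilon$ from $\bar x$. By convexity,

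$$f^i(z^\nu,\theta^\nu)\le f^i(\bar x,\theta^\nu)_+\to0,\qquad i\in I.$$

So a cluster point $z$ lies in $G(\theta)$, with $|z-\bar x|=\epsilon$ and $z-\bar x\perp D_I(\theta)$. This contradicts (2.2). Hence $y^\nu\to\bar x$. The constraints outside $I$ are negative at $(\bar x,\theta)$, so $y^\nu\in\mathrm F(\theta^\nu)$ for large $\nu$. □

Equations cannot replace inequalities in Theorem 2.

**Example 1.** *Consider $x^2\le\theta$ on $S=[0,1]$. There is no multiplier for the objective $x$ at $\theta=0$. An equation $a(\theta)x=b(\theta)$ that holds on every $\mathrm F(\theta)$ is trivial for $\theta>0$. If its coefficients are continuous, then it is also trivial at $\theta=0$. On the other hand, the cuts $\pm x\le\sqrt\theta$ produce a Lagrange system.*

For arbitrary convex constraints there is a counterpart of Theorem 1 with countably many pieces and one nonlinear constraint.

**Theorem 3.** *Let every $\mathrm F(\theta)$ be bounded. The following are equivalent:*

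(i) *$S$ is a countable union of closed sets on each of which (C,θ) is stable.*

(ii) *There is a continuous $g:\mathbb R^n\times S\to\mathbb R$, convex in $x$, such that for every $\theta$ we have $g(\cdot,\theta)=0$ on $\mathrm F(\theta)$ and $g(\cdot,\theta)\ge c(\theta)\operatorname{dist}(\cdot,\mathrm F(\theta))$ with some $c(\theta)>0$.*

*In this case $g(x,\theta)\le0$ is a Lagrange system with the feasible sets $\mathrm F(\theta)$.*

**Proof.** Assume (ii). By Lemma 1, $\operatorname{dist}(x,\mathrm F(\cdot))$ is lower semi-continuous. So the sets

$$Z_j=\{\theta: j\,g(\cdot,\theta)\ge\operatorname{dist}(\cdot,\mathrm F(\theta))\},\qquad j=1,2,\dots,$$

are closed, and they cover $S$. If $\theta^\nu\to\theta$ in $Z_j$ and $x\in\mathrm F(\theta)$, then $\operatorname{dist}(x,\mathrm F(\theta^\nu))\le j\,g(x,\theta^\nu)\to0$.

Assume (i), with closed sets $Z_1,Z_2,\dots$. Let $B$ be the closed unit ball of $\mathbb R^n$, and regard $(\theta,w)\in S\times B$ as the parameter. By stability and Lemma 1, the pair $(w,\max_{x\in\mathrm F(\theta)}w^{\mathrm T}x)$ is a cut on $Z_j\times B$. Extend it by Lemma 2 to a cut $(a_j,b_j)$ on $S\times B$, and put

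$$g(x,\theta)=\sum_j2^{-j}\max_{w\in B}\frac{(a_j(\theta,w)^{\mathrm T}x-b_j(\theta,w))_+}{1+|a_j(\theta,w)|+|b_j(\theta,w)|}.$$

The series converges uniformly for bounded $x$, and it vanishes on $\mathrm F(\theta)$. For $\theta\in Z_j$, the maximum of the $j$-th numerator over $B$ is $\operatorname{dist}(x,\mathrm F(\theta))$, and the denominator is bounded on $B$. This gives (ii).

Finally, let a convex $f$ attain its minimum on $\mathrm F(\theta)$ at $x^\star$. Some subgradient $s$ at $x^\star$ satisfies $s^{\mathrm T}(y-x^\star)\ge0$ for all $y\in\mathrm F(\theta)$ [15, Theorem 27.4]. Hence $f(x)\ge f^{\rm o}-|s|\operatorname{dist}(x,\mathrm F(\theta))$, and $|s|/c(\theta)$ is a multiplier for $g$. □

## 3. Cuts in Semialgebraic Systems

In this section $S$ and the constraints are semialgebraic, and $k=\dim S$. We use three standard facts [5, 9].

(A) A semialgebraic family of non-empty sets has a semialgebraic selection.

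(B) A semialgebraic function of $t>0$ is $O(t^{-r})$ as $t\to0$, for some $r$.

(C) Given finitely many semialgebraic functions on $S$, there are closed semialgebraic sets $\emptyset=S_{-1}\subset S_0\subset\dots\subset S_k=S$ such that the functions are locally Lipschitz on each layer $Y_j=S_j\setminus S_{j-1}$.

To obtain (C), suppose that $\dim S_j\le j$ and decompose $S_j$ into $C^1$ cells on which the functions are $C^1$. Let $S_{j-1}$ be the part of $S_j$ covered by the cells of dimension less than $j$ and by the frontiers of all cells. It is closed and its dimension is less than $j$.

**Theorem 4.** *(The Number of Cuts.) Consider a semialgebraic system (C,θ) in $n\ge2$ variables, with bounded feasible sets, that satisfies the relative Slater condition. Then $n(k+1)+1$ cuts turn it into a Lagrange system. For every $n\ge2$ and $k\ge0$ there is such a system for which fewer cuts do not suffice. Its constraints are convex quadratic, with coefficients polynomial in $\theta$, and its parameter set is compact.*

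**Proof.** We begin with an observation. Let $Z$ be closed and let $a:Z\to\mathbb R^n$ be continuous, with $a(\theta)\in V(\theta)$. The common value $b(\theta)$ of $a(\theta)^{\mathrm T}x$ on $\mathrm F(\theta)$ is continuous on $Z$, by Lemma 1 and boundedness. By Lemma 2, the field $a$ therefore gives a cut on $S$ that is tight on $Z$.

Where $\mathrm F(\theta)$ is not a single point, $\dim V(\theta)\le n-1$. There we choose, by (A), semialgebraic vectors $w_1(\theta),\dots,w_n(\theta)$ that generate $V(\theta)$ as a convex cone. After changing all signs where necessary, the first coordinate of $w_1$ is non-negative. Put $w_l=0$ at the other parameters, and apply (C) to these vectors and to $\dim\mathrm F$. The set $T_j=\{\theta\in Y_j:\dim\mathrm F(\theta)=0\}$ is then open and closed in $Y_j$. Put $T_{k+1}=\emptyset$.

On $T_j$ we need $n+1$ normals, and one of them will be borrowed from the preceding layer. We construct continuous fields $c_j:S\to\mathbb R^n$, $j=0,\dots,k+1$, such that $c_j(\theta)\in V(\theta)$ on $S_{j-1}$ and the first coordinate of $c_j$ is positive outside $S_{j-1}$. Start with $c_0=e_1$. Given $c_j$ with $j\le k$, define on $Y_j$

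$$(a_{j,1},\dots,a_{j,n})=\begin{cases}(w_1,\dots,w_n)&\text{on }Y_j\setminus T_j,\\ (e_2,\dots,e_n,\,-c_j-e_2-\dots-e_n)&\text{on }T_j.\end{cases}$$

As in Lemma 2, multiply these fields by a positive continuous function so that they extend continuously by zero to $S_j$. The first coordinate of $a_{j,1}$ is non-negative. Extend $a_{j,1}$ to $S$ by Tietze's theorem, preserving this property, and add $\min\{1,\operatorname{dist}(\theta,S_j)\}e_1$. Call the result $c_{j+1}$. It has the required properties and equals $a_{j,1}$ on $S_j$.

Now apply the observation to $c_j$ on the closed set $S_{j-1}\cup T_j$, for $0\le j\le k+1$. Apply it also to $a_{j,l}$ on $S_j$, for $0\le j\le k$ and $2\le l\le n$. The number of cuts obtained is

$$(k+2)+(k+1)(n-1)=n(k+1)+1.$$

At $\theta\in Y_j$ the normals of the tight cuts include $a_{j,1},\dots,a_{j,n}$. Outside $T_j$ these generate $V(\theta)$. On $T_j$ we also have the normal $c_j$. Since $c_j,e_2,\dots,e_n$ is a basis there, the $n+1$ normals generate $\mathbb R^n$. Lemma 4 proves the first claim.

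For the second claim, let $L=n^2(k+1)$ and $d_s=(1,s,\dots,s^{n-1})^{\mathrm T}$, $s=1,\dots,L$. A non-zero vector is orthogonal to at most $n-1$ of the $d_s$. Consider the words $\omega$ of length at most $k$ in the letters $1,\dots,L$. If $\omega$ ends in $s$, let $Q_\omega$ be the orthogonal projector onto $d_s^\perp$. For the empty word, let $Q_\omega$ be the identity.

The parameter has one coordinate $\theta_\omega\in[0,1]$ for each non-empty word. Let $S$ consist of the parameters whose non-zero coordinates are indexed by prefixes of a single word. It is a finite union of $k$-dimensional cubes. Let $\pi_\omega$ be the product of the coordinates indexed by the non-empty prefixes of $\omega$, including $\omega$ itself. The constraints are

$$\pi_\omega\Big(|Q_\omega x|^2-\sum_s\pi_{\omega s}\Big)\le0\quad\text{for all words }\omega,$$

where the sum is empty for words of length $k$. The origin is feasible, and all gradients vanish there. The constraint of the empty word makes $\mathrm F(\theta)$ bounded.

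Say that $\theta$ has *type* $\omega$ if its positive coordinates are exactly those of the non-empty prefixes of $\omega$. For the empty type, $\mathrm F(\theta)=\{0\}$. If the type ends in $s$, then $\mathrm F(\theta)$ is a segment with direction $d_s$ that has the origin in its relative interior.

Suppose that $N\le n(k+1)$ cuts produce a Lagrange system. Take $\theta$ of some type and $c\in V(\theta)$. The origin minimizes $-c^{\mathrm T}x$ on $\mathrm F(\theta)$. So $c$ is a non-negative combination of the normals of the cuts active at the origin. These cuts are tight, because the origin is a relative interior point. Generating a non-zero space $V$ as a convex cone takes at least $\dim V+1$ non-zero vectors. Thus at least $n+1$ tight cuts have non-zero normals at $\theta=0$, and at least $n$ do at a parameter of any non-empty type.

We show by induction that, for each $j\le k$, at least $n(j+1)+1$ normals are non-zero at some parameter whose type has length $j$. The case $j=0$ has just been settled. Let $\theta$ be such a parameter, with type $\omega$ of length $j<k$. Since $N(n-1)<L$, some $d_s$ is orthogonal to none of the normals that are non-zero at $\theta$. This remains true for the same cuts when $\theta_{\omega s}$ is raised from $0$ to a small positive value. The new parameter has type $\omega s$, and none of these cuts is tight there. Hence $n$ other cuts have non-zero normals there, which completes the induction. For $j=k$ we get $N\ge n(k+1)+1$, a contradiction. □

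In Example 1 the cuts are less regular than the constraint. The next result measures this loss exactly.

**Theorem 5.** *(The Regularity of Cuts.) Consider a semialgebraic system (C,θ) on a compact set $S$, with bounded feasible sets, that satisfies the relative Slater condition. Let $\gamma\in(0,1]$ be rational, and let the constraints be $\gamma$-Hölder in $\theta$, uniformly for $x$ in bounded sets. The following are equivalent:*

(i) *For every $\theta\in S$ there is $\kappa(\theta)\ge0$ such that*
$$\operatorname{dist}(x,\mathrm F(\theta))\le\kappa(\theta)|\theta'-\theta|^\gamma\quad\text{for all }\theta'\in S,\ x\in\mathrm F(\theta').$$

(ii) *Finitely many $\gamma$-Hölder cuts turn (C,θ) into a Lagrange system.*

*In this case $(n+1)(k+1)$ semialgebraic $\gamma$-Hölder cuts with Lipschitz normals suffice.*

**Proof.** By Lemma 1 and compactness, the feasible sets are uniformly bounded.

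Assume (i), and let $\kappa(\theta)$ be the least admissible constant. It is a semialgebraic function. Apply (C) to $\kappa$ and $\Pi$. Fix a non-empty layer $Y_j$ and put $\delta(\theta)=\min\{1,\operatorname{dist}(\theta,S_{j-1})\}$. For $0<t\le1$, the set $\{\theta\in S_j:\delta(\theta)\ge t\}$ is a compact subset of $Y_j$. The maximum of $\kappa$ and the Lipschitz constant of $\Pi$ on this set are finite, monotone and semialgebraic in $t$. By (B), both are at most $Ct^{-r}$ for some $C$ and some integer $r\ge1$.

For $l=0,\dots,n$, define $a=\delta^r\Pi e_l$ on $S_j$. Then $\kappa|a|$ is bounded on $S_j$. The identity

$$a(\theta)-a(\theta')=(\delta(\theta)^r-\delta(\theta')^r)\Pi(\theta)e_l+\delta(\theta')^r(\Pi(\theta)-\Pi(\theta'))e_l,$$

used with $\delta(\theta)\ge\delta(\theta')$, shows that $a$ is Lipschitz on $S_j$, say with constant $C_1$. Extend each coordinate $\alpha$ of $a$ to $S$ by the formula $\inf_{\theta\in S_j}\{\alpha(\theta)+C_1|\cdot-\theta|\}$. The extension is Lipschitz and semialgebraic.

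Put $\sigma(\theta)=\max_{x\in\mathrm F(\theta)}a(\theta)^{\mathrm T}x$. Let $\theta\in S_j$, $\theta'\in S$ and $x\in\mathrm F(\theta')$, and let $y$ be the point of $\mathrm F(\theta)$ nearest to $x$. Then

$$a(\theta')^{\mathrm T}x=a(\theta)^{\mathrm T}y+a(\theta)^{\mathrm T}(x-y)+(a(\theta')-a(\theta))^{\mathrm T}x\le\sigma(\theta)+C_2|\theta'-\theta|^\gamma,$$

with $C_2$ independent of $\theta$, $\theta'$ and $x$. Therefore the semialgebraic $\gamma$-Hölder function

$$b(\theta')=\inf_{\theta\in S_j}\{\sigma(\theta)+C_2|\theta'-\theta|^\gamma\}$$

satisfies $b\ge\sigma$ on $S$ and $b=\sigma$ on $S_j$. So $(a,b)$ is a cut, tight on $S_j$. The $n+1$ normals obtained in this way generate $V(\theta)$ on $Y_j$. Lemma 4 gives (ii) and the last claim.

Assume (ii) and fix $\theta$. Take $\bar x$ and $h^i$ from Definition 4. Let $x\in\mathrm F(\theta')$ and $\eta=|\theta'-\theta|^\gamma$. At the parameter $\theta$, the point $x$ violates each constraint and each cut by at most $O(\eta)$. Apply (2.1), for the enlarged system, to the objectives $-(\Pi(\theta)e_l)^{\mathrm T}x$, which are constant on $\mathrm F(\theta)$. This gives

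$$e_l^{\mathrm T}\Pi(\theta)(x-\bar x)\le O(\eta),\qquad l=0,\dots,n.$$

Hence the projection $y$ of $x$ onto $\operatorname{aff}\mathrm F(\theta)$ satisfies $|x-y|=O(\eta)$. The functions $h^i$ are Lipschitz on bounded sets, so $h^i(y)\le C_3\eta$. Choose $\beta>0$ with $h^i(\bar x)\le-\beta$ for all $i\in I$, and put $t=C_3\eta/(\beta+C_3\eta)$. The point $(1-t)y+t\bar x$ is in $\mathrm F(\theta)$ and within $O(\eta)$ of $x$. □

**Example 2.** *Consider a linear matrix inequality of order $r\ge2$, with Lipschitz semialgebraic coefficients on a compact $S$ and with bounded feasible sets. Sturm's error bound [18] says that, for fixed $\theta$ and bounded $x$, a violation $\epsilon$ implies a distance $O(\epsilon^\gamma)$ from $\mathrm F(\theta)$, where $\gamma=2^{1-r}$. So (i) holds, and the regularization can be done with Hölder exponent $2^{1-r}$.*

*No larger exponent works in general. Following the idea of Sturm's example, take the matrix with diagonal $(1,\theta,x_1,\dots,x_{r-2})$, first row and column $(1,x_1,\dots,x_{r-1})$, and zeros elsewhere. Require it to be positive semidefinite, for $\theta\in[0,1]$. Then $\mathrm F(0)=\{0\}$. The recursion $x_0=\theta$, $x_j=\sqrt{x_{j-1}/r}$ gives a point of $\mathrm F(\theta)$ whose last coordinate is a positive multiple of $\theta^\gamma$. Hence (i) fails for every larger exponent.*

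## 4. Optimality

We now add an objective and consider the convex model

$$\min_{(x)}\ f(x,\theta)\quad\text{s.t.}\quad f^i(x,\theta)\le0,\ i\in P,\tag{P,θ}$$

where $f:\mathbb R^n\times S\to\mathbb R$ is continuous, and convex in $x$. Its set of optimal solutions is $\mathrm F^{\rm o}(\theta)$ and its optimal value is $f^{\rm o}(\theta)$. A parameter is *locally optimal* if it is a local minimizer of $f^{\rm o}$ on $S$. As in [19], (P,θ) is a *Lagrange model* if at every $\theta\in S$ it has an optimal solution and multipliers satisfying (2.1).

Given cuts $(a_l,b_l)$, $l=1,\dots,N$, we use the continuous Lagrangian

$$\mathsf L(x,u,v;\theta)=f(x,\theta)+\sum_{i\in P}u_if^i(x,\theta)+\sum_{l=1}^Nv_l\big(a_l(\theta)^{\mathrm T}x-b_l(\theta)\big).$$

The characterization in [19, Theorem 5] now applies without its hypothesis on multipliers.

**Theorem 6.** *(Local Optimality without Stability or Constraint Qualification.) Let the constraints be faithfully convex, and fix the cuts from Theorem 2. Consider any model (P,θ) with these constraints and with $\mathrm F^{\rm o}(\theta)\ne\emptyset$ on $S$. Let $\theta^\star\in S$ and $x^\star\in\mathrm F^{\rm o}(\theta^\star)$. Then $\theta^\star$ is locally optimal if, and only if, there are non-negative vector functions $u(\theta)$, $v(\theta)$ on a neighborhood of $\theta^\star$ in $S$ such that*

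$$\mathsf L(x^\star,u,v;\theta^\star)\le\mathsf L(x^\star,u(\theta^\star),v(\theta^\star);\theta^\star)\le\mathsf L(x,u(\theta),v(\theta);\theta)$$

*for all $\theta$ in that neighborhood, all $x\in\mathbb R^n$ and all $u,v\ge0$. The same holds for the systems and cuts of Theorems 1, 4 and 5.*

**Proof.** Let $\theta^\star$ be locally optimal, and let $u(\theta),v(\theta)$ be multipliers of the enlarged program. The middle term equals $f^{\rm o}(\theta^\star)$. The left-hand term is not larger, because $x^\star$ is feasible. The right-hand term is at least $f^{\rm o}(\theta)$, which is at least $f^{\rm o}(\theta^\star)$ near $\theta^\star$.

Conversely, take $u=0$, $v=0$ and $x\in\mathrm F(\theta)$. The two inequalities give $f^{\rm o}(\theta^\star)\le f(x,\theta)$. □

**Example 3.** *On $S=[0,1]^2$ consider*

$$\min_{(x)}\ x+\theta_2-\theta_1\quad\text{s.t.}\quad\theta_1x^2\le\theta_2,\quad-1\le x\le1$$

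*around $\theta^\star=0$. Here $\mathrm F(0)=[-1,1]$, while $\mathrm F(\theta_1,0)=\{0\}$ for $\theta_1>0$, and no multipliers exist at the latter parameters. So the model is neither stable nor Lagrange near $\theta^\star$.*

*Append the cuts $\pm\sqrt{\theta_1}\,x\le\sqrt{\theta_2}$. If $\theta_2\ge\theta_1$, the multiplier $1$ on $-x\le1$ gives $\mathsf L=-1+\theta_2-\theta_1\ge-1$. If $\theta_2<\theta_1$, put $\rho=\sqrt{\theta_2/\theta_1}$. The multiplier $1/\sqrt{\theta_1}$ on the cut with the minus sign gives*

$$\mathsf L=-1+(1-\rho)\big(1-\theta_1(1+\rho)\big),$$

*which is at least $-1$ for $\theta_1\le1/2$. Since $f^{\rm o}(0)=-1$, the parameter $\theta^\star$ is locally optimal.*

**Remark 1.** *Suppose that the data in Theorem 6 are also differentiable in $x$. Then the Karush-Kuhn-Tucker conditions of the enlarged model describe $\mathrm F^{\rm o}(\theta)$ exactly, for every $\theta\in S$. Hence an optimistic bilevel program with this lower level has the same global solutions $(x,\theta)$ as a program with complementarity constraints and continuous data. With the original constraints this can fail [8].*

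## 5. Lagrange Reformulations of General Models

In this section the constraints are arbitrary convex functions. *All models considered, including the reformulations, are assumed to have a realistic objective*, i.e., $\mathrm F^{\rm o}(\theta)$ is non-empty and bounded for every $\theta\in S$.

**Definition 5.** *A function on $S$ is finitely piecewise continuous if $S$ can be divided into layers on each of which its restriction is continuous. It is countably piecewise continuous if $S$ is a countable union of closed sets on each of which its restriction is continuous.*

The first property implies the second, since a layer is a countable union of closed sets. The second is well known in descriptive set theory [11].

**Lemma 5.** *If $\theta^\nu\to\theta$, $x^\nu\in\mathrm F^{\rm o}(\theta^\nu)$ and $f^{\rm o}(\theta^\nu)$ is bounded above, then $(x^\nu)$ is bounded. The function $f^{\rm o}$ is lower semi-continuous, and it is continuous on every set on which the system is stable.*

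**Proof.** Let $c$ be an upper bound for $f^{\rm o}(\theta)$ and all $f^{\rm o}(\theta^\nu)$. The set $\{x\in\mathrm F(\theta):f(x,\theta)\le c\}$ has the same recession cone as $\mathrm F^{\rm o}(\theta)$, so it is bounded. Lemma 1, applied with the additional constraint $f\le c$, shows that $(x^\nu)$ is bounded. Its cluster points are feasible at $\theta$, which gives lower semi-continuity.

Under stability, an optimal solution at $\theta$ is a limit of points of $\mathrm F(\theta^\nu)$. This gives upper semi-continuity. □

The mere existence of multipliers, with no bound on their size, restricts the discontinuities of $f^{\rm o}$. Let $\mu(\theta)$ be the number of sets $I\subset P$ for which the subsystem $f^i(x,\theta)<0$, $i\in I$, has a solution. Solvability of such a subsystem is an open condition on $\theta$. Hence the level sets of $\mu$ divide $S$ into at most $2^q$ layers.

**Lemma 6.** *The optimal value function of a Lagrange model is countably piecewise continuous. If the constraints are differentiable in $x$, then it is continuous on each level set of $\mu$.*

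**Proof.** The functions

$$p_j(\theta)=\inf_x\Big\{f(x,\theta)+j\sum_{i\in P}f^i(x,\theta)_+\Big\},\qquad j=1,2,\dots,$$

are upper semi-continuous, and $p_j\le f^{\rm o}$. By Lemma 5, the sets $Z_j=\{\theta:f^{\rm o}(\theta)\le p_j(\theta)\}$ are closed. On $Z_j$ we have $f^{\rm o}=p_j$, so $f^{\rm o}$ is continuous there. A parameter with multipliers $u_i\le j$ belongs to $Z_j$. Thus these sets cover $S$.

Now let the constraints be differentiable, and let $\theta^\nu\to\theta$ within a level set of $\mu$. For large $\nu$, every strict subsystem solvable at $\theta$ is solvable at $\theta^\nu$. Since the counts agree, the converse also holds.

Take $x^\nu\in\mathrm F^{\rm o}(\theta^\nu)$. A vector $u\ge0$ supported on the active constraints is a multiplier if, and only if, $-\sum u_i\nabla f^i(x^\nu,\theta^\nu)$ is a subgradient of $f(\cdot,\theta^\nu)$ at $x^\nu$. By Carathéodory's theorem, there is a multiplier $u^\nu$ whose support has linearly independent gradients. It suffices to treat subsequences on which this support is a fixed set $I$.

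By independence, some direction at $x^\nu$ strictly decreases all constraints from $I$. So the strict subsystem $I$ is solvable at $\theta^\nu$, and hence it has a solution $\hat x$ at $\theta$. Take $x\in\mathrm F^{\rm o}(\theta)$, $0<t<1$ and $y=(1-t)x+t\hat x$. For large $\nu$ we have $f^i(y,\theta^\nu)<0$, $i\in I$. Then (2.1), with the multiplier $u^\nu$, gives $f^{\rm o}(\theta^\nu)\le f(y,\theta^\nu)$. Letting $\nu\to\infty$ and then $t\to0$, we get $\limsup f^{\rm o}(\theta^\nu)\le f^{\rm o}(\theta)$. Lemma 5 completes the proof. □

**Remark 2.** *Apply Lemma 6 to the objectives $|x-x^0|^2$, $x^0\in\mathbb R^n$. It follows that a differentiable Lagrange system is stable on each level set of $\mu$. Hence, for differentiable constraints satisfying the relative Slater condition, the hypothesis of Theorem 1 is also necessary: finitely many cuts produce a Lagrange system if, and only if, $S$ can be divided into finitely many layers on which the system is stable.*

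The necessary condition in Lemma 6 is also sufficient.

**Theorem 7.** *(Characterization of Models with a Lagrange Reformulation.) Consider a convex model (P,θ) whose realistic objective is differentiable in $x$. The following are equivalent:*

(i) *Some Lagrange model on $S$ with a realistic objective, with any number of variables and constraints, has the optimal value function $f^{\rm o}$.*

(ii) *$f^{\rm o}$ is countably piecewise continuous.*

(iii) *(P,θ) becomes a Lagrange model after one redundant constraint, continuous in $(x,\theta)$ and convex in $x$, is appended.*

*If $f^{\rm o}$ is continuous on each of $m$ layers dividing $S$, then $m$ cuts turn (P,θ) into a Lagrange model.*

**Proof.** Clearly (iii) implies (i), and (i) implies (ii) by Lemma 6. For $x^{\rm o}\in\mathrm F^{\rm o}(\theta)$ put

$$a(\theta)=-\nabla f(x^{\rm o},\theta),\qquad b(\theta)=a(\theta)^{\mathrm T}x^{\rm o}.$$

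By optimality, $a(\theta)^{\mathrm T}x\le b(\theta)$ on $\mathrm F(\theta)$. By convexity,

$$f(x,\theta)+a(\theta)^{\mathrm T}x-b(\theta)\ge f^{\rm o}(\theta)\quad\text{for all }x\in\mathbb R^n.\tag{5.1}$$

These two inequalities force equality in both at every optimal solution. Hence every optimal solution minimizes the left-hand side of (5.1), and $(a,b)$ does not depend on the choice of $x^{\rm o}$ (cf. [12]).

Let $f^{\rm o}$ be continuous on $Y$ and let $\theta^\nu\to\theta$ in $Y$. By Lemma 5, optimal solutions at $\theta^\nu$ form a bounded sequence, and its cluster points are optimal at $\theta$. The gradient of $f$ with respect to $x$ is jointly continuous [15, Theorem 24.5]. Therefore $(a,b)$ is a cut on $Y$. The last claim now follows from Lemma 2 and (5.1).

Assume (ii), with closed sets $Z_1,Z_2,\dots$. Extend $(a,b)$ from $Z_j$ to a cut $(a_j,b_j)$ on $S$, and put

$$g(x,\theta)=\sum_j2^{-j}\frac{(a_j(\theta)^{\mathrm T}x-b_j(\theta))_+}{1+|a_j(\theta)|+|b_j(\theta)|}.\tag{5.2}$$

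This function is continuous, convex in $x$, and zero on $\mathrm F(\theta)$. For $\theta\in Z_j$, inequality (5.1) shows that $2^j(1+|a(\theta)|+|b(\theta)|)$ is a multiplier for the constraint $g\le0$. □

In particular, a stable model with a realistic differentiable objective becomes a Lagrange model after a single cut is appended. We can now compare the classes of models from [19].

**Theorem 8.** *(Classification by Optimal Value Functions.) Let $\varphi:S\to\mathbb R$. Among models on $S$ with realistic objectives, $\varphi$ is the optimal value function of*

(a) *a convex model if, and only if, it is lower semi-continuous;*

(b) *a Lagrange model if, and only if, it is lower semi-continuous and countably piecewise continuous;*

(c) *a linear model if, and only if, it is lower semi-continuous and finitely piecewise continuous;*

(d) *a model that is stable on $S$ if, and only if, it is continuous.*

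*In (c), "linear model" may be replaced by "model with faithfully convex constraints" or by "Lagrange model with constraints differentiable in $x$".*

**Proof.** Necessity in (a) and (d) is Lemma 5, and in (b) it follows from Lemma 6. In (c) it follows from Lemma 6 for differentiable Lagrange models. For faithfully convex constraints it follows from Lemma 5 and the layers found in the proof of Theorem 2. Linear models belong to both classes.

For sufficiency we minimize one real variable $z$. A lower semi-continuous $\varphi$ is the supremum of a sequence of continuous functions $\psi_j$, by Baire's theorem. The constraint

$$\sum_j2^{-j}\frac{(\psi_j(\theta)-z)_+}{1+|\psi_j(\theta)|}\le0$$

has the feasible set $[\varphi(\theta),\infty)$. This proves (a).

Apply the proof of Theorem 7 to this model. The inequality $a(\theta)z\le b(\theta)$ reads $z\ge\varphi(\theta)$. In case (b), the constraint $g\le0$ from (5.2) alone defines $[\varphi(\theta),\infty)$, and it has a multiplier at every $\theta$. In case (c), the finitely many cuts alone define this set, since at each $\theta$ one of them is a positive multiple of $z\ge\varphi(\theta)$. In case (d), use the constraint $\varphi(\theta)-z\le0$. □

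The four classes are distinct already on $S=[0,1]$. The function equal to $0$ at the origin and to $1$ elsewhere separates (c) from (d). The next two examples separate the others.

**Example 4.** *Let $K_0\subset[0,1]$ be a countable compact set whose successive derived sets $K_1,K_2,\dots$ are all non-empty. Put $\varphi=-\sum_{r\ge0}2^{-r}\mathbf 1_{K_r}$. This function is lower semi-continuous. It vanishes outside the countable closed set $K_0$, so it is countably piecewise continuous.*

*Suppose that it is continuous on layers $S_j\setminus S_{j-1}$, and that $K_r\subset S_j$. The isolated points of $K_r$ are dense in $K_r$, so the restriction of $\varphi$ to $K_r$ is discontinuous at every point of $K_{r+1}$. Hence $K_{r+1}\subset S_{j-1}$. Starting from $K_0\subset S$, we find that some $K_r$ is empty, a contradiction. So $\varphi$ belongs to a Lagrange model, but to no differentiable Lagrange model.*

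**Example 5.** *Let $\varphi(\theta)=-1/s$ if $\theta\in[0,1]$ is a fraction with denominator $s$ in lowest terms, and let $\varphi(\theta)=0$ if $\theta$ is irrational. This function is lower semi-continuous, and it is continuous on no interval. By the Baire category theorem, it is not countably piecewise continuous.*

*Write $\varphi=\sup_j\psi_j$ on $[0,1]$ with polynomials $\psi_j$. Take a convex $C^\infty$ function $\chi$ that is zero on $(-\infty,0]$ and positive elsewhere. If $\epsilon_j>0$ decrease fast enough, then*

$$\min_{(z)}\ z\quad\text{s.t.}\quad\sum_j\epsilon_j\,\chi(\psi_j(\theta)-z)\le0$$

*is a convex model with $C^\infty$ data and optimal value function $\varphi$. No Lagrange model with a realistic objective has this optimal value function. Thus Theorem 2, which covers all constraints analytic in $x$, does not extend to $C^\infty$ constraints, even if nonlinear constraints are appended.*

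**Remark 3.** *The model constructed for Theorem 8(b) is also an LFS model in the sense of [19, Definitions 6 and 7]. Indeed, its constraint is zero to the right of the optimal solution and has a non-zero left derivative there. We have not used the assertion in [19, Theorem 7] that LFS models are Lagrange models, because it needs an additional hypothesis for nondifferentiable constraints. The function $\sqrt{x_1^2+x_2^2}-x_1$ satisfies that definition of LFS at the origin, but the program of minimizing $x_2$ subject to $\sqrt{x_1^2+x_2^2}-x_1\le0$ has no multiplier.*

## 6. Conclusions

In faithfully convex models, missing multipliers can be restored at all feasible parameters at once, by finitely many redundant linear constraints with continuous coefficients. When optimal solutions exist, locally optimal parameters of these models are therefore characterized by the usual saddle-point inequality, whether or not the perturbations are stable. For bounded semialgebraic systems satisfying the relative Slater condition, Theorems 4 and 5 give the exact worst-case number of new constraints and their best Hölder exponent.

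For general convex models with realistic objectives, a Lagrange model with the same optimal values exists exactly when the optimal value function is countably piecewise continuous. By Example 5, the question of [19] cannot be settled for all convex models by such a reformulation. Our results establish the existence of cuts; they do not provide an efficient method for computing them.
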